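# Matching a Deep Equilibrium Model on High-dimensional Gaussian Mixtures Takes $1+\lceil\theta^2/(1-\theta)\rceil$ Explicit Layers in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional Gaussian mixtures, the conjugate kernel (CK) and the neural tangent kernel (NTK) of a deep equilibrium model (DEQ) are each governed by four scalars. Ling et al. (2024) proposed to reproduce these scalars with a shallow explicit network. We determine how shallow that network can be. For DEQs with contraction rate $\theta<1$, the worst-case number of hidden layers needed to match the CK is exactly $1+\lceil\theta^2/(1-\theta)\rceil$. Two layers therefore suffice for all such DEQs if and only if $\theta\le(\sqrt5-1)/2$. The worst case is attained by Tanh with a small shift. Depth of order $1/(1-\theta)$ is needed even for constant multiplicative accuracy, and the best worst-case error at depth $L$ is of order $1/L$. For the NTK, no fixed depth suffices, even under the assumptions of Ling et al.

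## 1 Introduction

A deep equilibrium model (Bai et al., 2019) computes its features as the fixed point of one layer, into which the input is injected at every iteration. Solving for the fixed point is expensive, so it is useful to know when a few explicit layers can do the same job.

Ling et al. (2024) studied this question for wide networks on Gaussian mixture model (GMM) data, with the sample size $n$ proportional to the dimension $p$. They reduced the equivalence of two kernel matrices to four equations. They solved these numerically, using one hidden layer for a Tanh DEQ and two for a ReLU DEQ, and observed that one layer is not always enough (their Remark 3.9). This leaves two questions:

- *Do the equations always have a solution with two hidden layers, or with any fixed number?*
- *If not, which property of the DEQ sets the depth?*

We answer both. For the CK, the worst-case depth is an explicit function of the contraction rate $\theta=\sigma_a^2\,\mathrm{Lip}(\phi)^2$, where $\sigma_a^2$ is the recurrent weight variance and $\phi$ is the activation. As $\theta\to1$, this depth is of the same order as the number of iterations that a $\theta$-contraction needs to halve its error.

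### 1.1 Our Contributions

1. Theorem 3.1 gives the exact worst-case depth for CK matching at every $\theta\in(0,1)$. It proves that two layers always suffice in the range $\theta<1/4$ of Ling et al., and identifies how far that range can be extended.
2. Theorem 3.4 treats approximate matching, with upper and lower bounds of order $1/L$ on the error at depth $L$.
3. Theorem 3.5 shows that NTK matching can require $1/\theta$ layers, and also order $1/(1-\theta)$ layers.

The lower bounds allow a different Lipschitz activation in every layer. These activations may be uncentered and may be tuned to the dimension.

### 1.2 Related Works

**Kernels of DEQs.** The limiting kernels were studied by Feng and Kolter (2023), Agarwala and Schoenholz (2022), and Gao et al. (2023). Ling, Liao and Qiu (2023) matched ReLU DEQs by one hidden layer on spherical data. The closest work is Ling et al. (2024), from which we take the matching problem. To our knowledge, their bound of two layers is the best previous lower bound for it, and no upper bound covering all DEQs has been published.

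**Activation design.** On a sphere, one hidden layer realizes every dot-product kernel with nonnegative Taylor coefficients (Daniely et al., 2016; Simon et al., 2022). A depth lower bound must therefore use the fluctuations of the input norms. These propagate through the variance map of Poole et al. (2016), whose slope is also a design parameter in Martens et al. (2021). We quantify the nonlinearity needed to lower that slope.

**Random matrix theory.** Our kernel expansion is that of El Karoui (2010) and Couillet and Benaych-Georges (2016). Gu et al. (2022) derived the corresponding layer recursions for explicit networks. We claim no novelty for these tools.

**Expressivity of implicit models.** Wu et al. (2024) and Liu et al. (2025) compare the functions that implicit and explicit models represent with suitably chosen weights. Those results do not concern the kernels of random networks.

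## 2 Preliminaries

**Notations.** Let $\xi\sim\mathcal N(0,1)$, and let $H_j$ be the orthonormal Hermite polynomials. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\odot$ for the entrywise product. A matrix is $o_P(1)$ if its norm tends to zero in probability. Put
$$F_\sigma(q,q',c)=\mathbb E[\sigma(u)\sigma(v)],$$
where $(u,v)$ is centered Gaussian with variances $q,q'$ and covariance $c$. Then $\partial_cF_\sigma=F_{\sigma'}$. For a matrix $\mathbf\Lambda$, the matrix $F_\sigma[\mathbf\Lambda]$ has entries $F_\sigma(\Lambda_{ii},\Lambda_{jj},\Lambda_{ij})$. The data matrix is $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$.

**Definition 2.1 (DEQ kernels).** Consider the DEQ $\mathbf z=m^{-1/2}\phi(\sigma_a\mathbf W_a\mathbf z+\sigma_b\mathbf W_b\mathbf x)$ of width $m$. Its limiting CK $\mathbf G$ is defined by
$$\mathbf G=F_\phi[\mathbf\Lambda],\qquad \mathbf\Lambda=\sigma_a^2\mathbf G+\sigma_b^2\mathbf X^\top\mathbf X. \tag{1}$$
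With entrywise division, its NTKs are
$$\mathbf K=\frac{\mathbf G}{1-\sigma_a^2F_{\phi'}[\mathbf\Lambda]},\qquad \mathbf K^+=\frac{\mathbf G+\sigma_b^2\,\mathbf X^\top\mathbf X\odot F_{\phi'}[\mathbf\Lambda]}{1-\sigma_a^2F_{\phi'}[\mathbf\Lambda]}.$$
Ling et al. (2024) use $\mathbf K$. The variant $\mathbf K^+$ also includes the gradient with respect to $\mathbf W_b$.

**Assumption 2.2 (Contractive, centered DEQ).** We have $\sigma_a,\sigma_b>0$, the activation $\phi$ is Lipschitz and not affine, and $\theta=\sigma_a^2\,\mathrm{Lip}(\phi)^2<1$. Moreover $\mathbb E\phi(\tau\xi)=0$, where $\tau,\gamma>0$ solve
$$\tau^2=\sigma_a^2\gamma^2+\sigma_b^2,\qquad\gamma^2=\mathbb E\phi(\tau\xi)^2.$$

All DEQs below satisfy this assumption.

**Remark 2.3 (On the contraction rate).** The condition $\theta<1$ makes (1) uniquely solvable (Appendix A.1). It also makes the layer itself a contraction when $\mathbf W_a/\sqrt m$ is orthogonal. Ling et al. impose $\theta<1/4$ because $\|\mathbf W_a\|\approx2\sqrt m$ for i.i.d. weights. Our statements, like theirs, concern the limiting kernels.

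**Definition 2.4 (Explicit network).** A network of depth $L$ has $L$ fully connected hidden layers with activations $\sigma_1,\dots,\sigma_L$. Its CK $\mathbf\Sigma^{(L)}$ and NTK $\mathbf\Theta^{(L)}$ are given by $\mathbf\Sigma^{(0)}=\mathbf\Theta^{(0)}=\mathbf X^\top\mathbf X$ and
$$\mathbf\Sigma^{(l)}=F_{\sigma_l}[\mathbf\Sigma^{(l-1)}],\qquad \mathbf\Theta^{(l)}=\mathbf\Sigma^{(l)}+\mathbf\Theta^{(l-1)}\odot F_{\sigma_l'}[\mathbf\Sigma^{(l-1)}].$$
Let $q_0=1$ and $q_l=\mathbb E\sigma_l(\sqrt{q_{l-1}}\xi)^2$. The activations may depend on $p$, but not on the sample, provided that $\mathrm{Lip}(\sigma_l)$, $q_l$ and $1/q_l$ stay bounded as $p\to\infty$. The network is *fixed and centered* if its activations do not depend on $p$ and $\mathbb E\sigma_l(\sqrt{q_{l-1}}\xi)=0$ for all $l$.

**Assumption 2.5 (High-dimensional GMM).** We have $n=\Theta(p)$. The vectors $\sqrt p\,\mathbf x_i\sim\mathcal N(\boldsymbol\mu_i,\mathbf C_i)$ are independent and come from a fixed number of classes. They satisfy $\|\boldsymbol\mu_i\|,\|\mathbf C_i\|=O(1)$ and $\operatorname{tr}\mathbf C_i=p+O(\sqrt p)$.

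This is the model of Ling et al., with the data rescaled so that their $\tau_0$ equals one. All our lower bounds use the following instance, with $p$ even and $2p$ points for each label $y_i=\pm1$:
$$n=4p,\qquad\boldsymbol\mu_i=0,\qquad\mathbf C_i=\mathbf I_p+\tfrac{y_i}{2}\operatorname{diag}(\mathbf I_{p/2},-\mathbf I_{p/2}). \tag{2}$$

Put $\psi_i=\|\mathbf x_i\|^2-1$ and $T_{ij}=\operatorname{tr}(\mathbf C_i\mathbf C_j)/p^2$. Then $\|\boldsymbol\psi\|=O_P(1)$. On (2), $\|\boldsymbol\psi\|^2\to10$ in probability.

**Proposition 2.6 (after Gu et al., 2022; Ling et al., 2024).** Each DEQ kernel, and each kernel of a fixed and centered network, has the form
$$N\,\mathbf I_n+A\,\mathbf X^\top\mathbf X+Q\,\mathbf T+\tfrac12R\,\boldsymbol\psi\boldsymbol\psi^\top+o_P(1), \tag{3}$$
with scalars $N,A,Q,R\ge0$ that do not depend on the mixture.

Appendix A proves this in the range we need and computes the scalars. We call $(N,A,Q,R)$ the *signature* of the kernel. For $\mathbf G$, in the notation of Ling et al., $A=\alpha_{*,1}$, $R=2\alpha_{*,2}$, $Q=\alpha_{*,3}$ and $N+A=\gamma_*^2$. When $A,Q>0$, we set
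$$Z=N/A,\qquad\rho=\sqrt{R/Q}.$$
Thus $Z$ measures the nonlinearity of the kernel, and $\rho$ its relative sensitivity to the input norms.

**Definition 2.7 (Matching).** A kernel $\widetilde{\mathbf M}$ *matches* $\mathbf M$ if $\widetilde{\mathbf M}-\mathbf M=o_P(1)$. It *$\varepsilon$-approximates* $\mathbf M$ if the probability of
$$(1-\varepsilon)\mathbf M\preceq\widetilde{\mathbf M}\preceq(1+\varepsilon)\mathbf M$$
does not tend to zero.

DEQ kernels have $N>0$, so matching one implies $\varepsilon$-approximating it for every $\varepsilon>0$.

## 3 Main Results

We first determine the depth for exact CK matching, then allow an error, and finally turn to the NTK.

### 3.1 Exact Depth for CK Matching

Let $L^\star(\theta)$ be the least $L$ such that, for every DEQ of rate $\theta$ and every GMM, the CK of some network of depth $L$ matches $\mathbf G$.

**Theorem 3.1 (Exact worst-case depth).** For every $\theta\in(0,1)$,
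$$L^\star(\theta)=1+\left\lceil\frac{\theta^2}{1-\theta}\right\rceil.$$
For each DEQ, one fixed and centered network of this depth, with smooth activations, works for all GMMs.

The proof is in Appendix C. Some values are as follows.

| $\theta$ | up to $(\sqrt5-1)/2$ | $0.7$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $L^\star(\theta)$ | 2 | 3 | 4 | 10 | 100 |

**Example 3.2 (DEQ with shifted Tanh activation).** Given $\theta\in(0,1)$, $\kappa\in(0,1]$ and $\tau>0$, take
$$\phi(x)=\tanh(x+\kappa\tau)-\mathbb E\tanh(\tau\xi+\kappa\tau),\qquad\sigma_a^2=\theta,\qquad\sigma_b^2=\tau^2-\theta\,\mathbb E\phi(\tau\xi)^2.$$
This DEQ has rate $\theta$. For small $\kappa$ and $\tau$ it needs all $L^\star(\theta)$ layers on the mixture (2). Without the shift, one layer suffices (Ling et al., 2024, Example 3.10).

The lower bounds rest on two constraints that every explicit network obeys, proved in Appendix B.

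**Proposition 3.3 (Depth inequalities).** Consider a fixed and centered network of depth $L$ with $A,Q>0$. The signature of its CK satisfies
$$\rho\ge1-\sqrt{6(L-1)Z(1+Z)}. \tag{4}$$
The signature of its NTK satisfies
$$\rho^2\le\frac{L}{L+2}\exp\!\big(2\sqrt{6LZ}+6(L+1)Z\big). \tag{5}$$

Inequality (4) explains the formula in Theorem 3.1. Consider an almost linear activation with cubic Hermite coefficient $-\eta$. One layer lowers the slope of the variance map by about $\sqrt6\,\eta$ and adds about $\eta^2$ to $Z$. The equilibrium loop accumulates both effects, giving
$$1-\rho\approx\frac{\sqrt6\,\eta\,\theta}{1-\theta},\qquad Z\approx\frac{\eta^2}{1-\theta}.$$
Substituting these into (4) gives $L-1\ge\theta^2/(1-\theta)$. The upper bound in the theorem says that no activation, however nonlinear, is harder to match.

### 3.2 Approximate CK Matching

For small $\tau$, the mismatch in Example 3.2 is small in absolute terms. The next result, proved in Appendix D, shows what tolerating an error can save.

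**Theorem 3.4 (Depth versus accuracy).** There are absolute constants $\varepsilon_0,c>0$ and $\theta_0<1$ with the following properties.

1. For every DEQ and every $L\ge2$, some fixed and centered network of depth $L$ satisfies, on every GMM,
$$\|\mathbf G-\mathbf\Sigma^{(L)}\|\le\frac{\gamma^2\|\boldsymbol\psi\|^2}{L-1}+o_P(1).$$
2. For $\theta\in(\theta_0,1)$, take Example 3.2 with $\kappa=1$ and $\tau^2=1-\theta$. Every network whose CK $\varepsilon_0$-approximates $\mathbf G$ on (2) has depth greater than $1/(100(1-\theta))$.
3. For every $L$ there is a DEQ such that, on (2), every network of depth $L$ has $\|\mathbf G-\mathbf\Sigma^{(L)}\|\ge c\gamma^2/L$ with probability tending to one.

Here $\gamma^2$ is the limiting diagonal entry of $\mathbf G$. Parts 1 and 3 show that the optimal worst-case error on (2), relative to this scale, is $\Theta(1/L)$.

### 3.3 NTK Matching

Ling et al. state that the NTK can be treated in the same way as the CK. Its depth requirement turns out to be different, as we prove in Appendix E.

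**Theorem 3.5 (No fixed depth matches the NTK).** On the mixture (2):

1. For every $\theta\in(0,1)$, take Example 3.2 with $\kappa=1$ and $\tau$ small enough. Every network whose NTK matches $\mathbf K$ has depth at least $1/\theta$.
2. There are absolute constants $\varepsilon_0,c>0$ such that, for every $\theta$ close enough to one, some DEQ of rate $\theta$ has the following property. Every network whose NTK $\varepsilon_0$-approximates $\mathbf K$ or $\mathbf K^+$ has depth at least $c/(1-\theta)$.

For $\theta<1/4$, the DEQs in part 1 meet the assumptions of Ling et al. Their additional condition $\sigma_a^2\,\mathbb E[(\phi^2)'']<2$ holds because $(\phi^2)''\le6$. These DEQs need at least five hidden layers, and arbitrarily many as $\theta\to0$. Part 1 uses the fact that $\mathbf K$ omits the gradient of the input weights. Part 2 shows that including this gradient still leaves the depth unbounded over all contractive DEQs.

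## 4 Conclusion

Two explicit layers reproduce the CK of every DEQ up to the contraction rate $(\sqrt5-1)/2$, and no further. Beyond that rate the worst-case depth grows like $1/(1-\theta)$, even at constant multiplicative accuracy. For the NTK we have proved lower bounds only, and the exact depth remains open. Our lower bounds concern plain fully connected networks. They do not cover skip connections, normalization layers, or activations whose Lipschitz constants diverge with $p$.

# Supplementary Material

## A Preliminaries

### A.1 Proof of Proposition 2.6

**Lemma A.1.** Let $k(q,q',c)$ be symmetric in $q,q'$ and bounded in $C^3$ near $(1,1,0)$. Let $f$ be bounded in $C^1$ near $1$. Both may depend on $p$, with uniform bounds and neighborhoods. Put $M_{ij}=k(\|\mathbf x_i\|^2,\|\mathbf x_j\|^2,\mathbf x_i^\top\mathbf x_j)$ for $i\neq j$, and $M_{ii}=f(\|\mathbf x_i\|^2)$. Then
$$\mathbf M=\mathbf u\mathbf 1^\top+\mathbf 1\mathbf u^\top+(f(1)-k-k_c)\mathbf I+k_c\mathbf X^\top\mathbf X+\tfrac12k_{cc}\mathbf T+k_{qq'}\boldsymbol\psi\boldsymbol\psi^\top+o_P(1).$$
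Here $k$ and its derivatives are evaluated at $(1,1,0)$, and $u_i=\frac12k+k_q\psi_i+\frac12k_{qq}\psi_i^2$.

*Proof.* Gaussian concentration gives $\|\mathbf X\|=O_P(1)$. It also bounds $\max_i|\psi_i|$ and $\max_{i\ne j}|\mathbf x_i^\top\mathbf x_j|$ by $O_P(\sqrt{\log p/p})$. Hence the diagonals of the two sides agree up to $o_P(1)$.

Off the diagonal, expand $k$ to second order. The remainder has norm $O_P(n(\log p/p)^{3/2})$. The term $k_{qc}(\psi_i+\psi_j)\mathbf x_i^\top\mathbf x_j$ has norm $O(\|\boldsymbol\psi\|_\infty\|\mathbf X\|^2)$. Both vanish.

It remains to replace $(\mathbf x_i^\top\mathbf x_j)^2$ by $T_{ij}$, which we do following El Karoui (2010). The means change these entries by $O_P(p^{-3/2}\log p)$ uniformly, so we may drop them. Let $B_{ij}=(\mathbf x_i^\top\mathbf x_j)^2-T_{ij}$ for $i\neq j$, and $B_{ii}=0$. Then $\mathbb EB_{ij}^4=O(p^{-4})$. For distinct $i,j,h$,
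$$\mathbb E_{\mathbf x_j}[B_{ij}B_{jh}]=2(\mathbf x_i^\top\mathbf C_j\mathbf x_h/p)^2+(\mathbf x_i^\top\mathbf C_j\mathbf x_i/p-T_{ij})(\mathbf x_h^\top\mathbf C_j\mathbf x_h/p-T_{hj}),$$
which has $L^2$ norm $O(p^{-3})$. Thus $\mathbb E\operatorname{tr}\mathbf B^4=O(n^3p^{-4}+n^4p^{-6})\to0$. ∎

For Lipschitz $\sigma$, the function $F_\sigma$ is smooth at nondegenerate covariances, since derivatives can be placed on the Gaussian density. The same holds for $\mathbb E\sigma(\sqrt q\xi)^2$ and $\mathbb E\sigma'(\sqrt q\xi)^2$ at $q>0$. So the lemma applies to fixed and centered networks.

For a DEQ, the map $t\mapsto(\sigma_a^2\mathbb E\phi(t\xi)^2+\sigma_b^2\|\mathbf x_i\|^2)^{1/2}$ is $\sqrt\theta$-Lipschitz, which determines $\Lambda_{ii}$. Given the diagonal, the equation for $\Lambda_{ij}$ maps the interval $|c|\le\sqrt{\Lambda_{ii}\Lambda_{jj}}$ into itself by Cauchy–Schwarz. It is $\theta$-Lipschitz because $\partial_cF_\phi=F_{\phi'}$. The solution is therefore unique, and it is smooth near $(1,1,0)$ by the implicit function theorem.

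In all these cases centering gives $k(q,1,0)=0$ for every $q$, so $\mathbf u=0$. This proves (3) with $A=k_c$, $Q=k_{cc}/2$, $R=2k_{qq'}$ and $N=f(1)-A$. Nonnegativity follows from the formulas below. ∎

### A.2 The signatures

Call $\sigma=\sum_jh_jH_j$ *normalized* if $h_0=0$ and $\mathbb E\sigma(\xi)^2=1$. For such $\sigma$, define
$$a=h_1^2,\quad b=h_2^2,\quad r=1-a-b,\quad d=\tfrac12\mathbb E[\sigma(\xi)^2(\xi^2-1)],\quad\chi=\mathbb E\sigma'(\xi)^2.$$
Here $d\ge-1/2$ is the slope of $q\mapsto\mathbb E\sigma(\sqrt q\xi)^2$ at $1$, and $\chi=\sum_jjh_j^2\ge1$. At $(1,1,0)$, Gaussian integration by parts gives
$$F_\sigma=\partial_qF_\sigma=0,\qquad\partial_cF_\sigma=a,\qquad\partial_c^2F_\sigma=2b,\qquad\partial_q\partial_{q'}F_\sigma=b/2.$$

**Explicit CKs.** Replacing each $\sigma_l$ by $\sigma_l(\sqrt{q_{l-1}}\,\cdot)/\sqrt{q_l}$ normalizes a fixed and centered network and divides both its kernels by $q_L$. Let $D_l=\prod_{j\le l}d_j$. Starting from $A_0=D_0=1$ and $Q_0=R_0=0$, the chain rule gives
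$$A_l=a_lA_{l-1},\qquad Q_l=a_lQ_{l-1}+b_lA_{l-1}^2,\qquad R_l=a_lR_{l-1}+b_lD_{l-1}^2, \tag{6}$$
and $N_l=1-A_l$. If $A_L>0$, put
$$\omega_l=b_lA_{l-1}^2\prod_{j>l}a_j,\qquad\rho_l=\prod_{j<l}\frac{d_j}{a_j}.$$
Then
$$Q_L=\sum_l\omega_l,\qquad R_L=\sum_l\omega_l\rho_l^2. \tag{7}$$

**Explicit NTKs.** The product rule gives $A^\Theta_l=(l+1)A_l$ and
$$Q^\Theta_l=Q_l+a_lQ^\Theta_{l-1}+2l\,b_lA_{l-1}^2,\qquad R^\Theta_l=R_l+a_lR^\Theta_{l-1}.$$
Solving these recursions, and the one for the diagonal, we obtain
$$Q_L^\Theta=\sum_l(L+l+1)\omega_l,\qquad R_L^\Theta=\sum_l(L-l+1)\omega_l\rho_l^2,\qquad N_L^\Theta+A_L^\Theta=\sum_{j=0}^L\prod_{l>j}\chi_l. \tag{8}$$

**DEQs.** Let $a,b,r,d,\chi$ refer to $\hat\phi=\phi(\tau\,\cdot)/\gamma$, and put
$$s=\sigma_a^2\gamma^2/\tau^2,\qquad\nu=sa,\qquad\lambda=\frac{1-s}{1-\nu}.$$
We have $s\,\mathrm{Lip}(\hat\phi)^2=\theta$, so $0<s\le s\chi\le\theta$. Also $d=\mathbb E[\xi\hat\phi\hat\phi']$ gives $|sd|\le\sqrt{s\theta}\le\theta$. Finally $r>0$, because a Lipschitz function that is not affine is not a polynomial.

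Equation (1) becomes $\mathbf G/\gamma^2=F_{\hat\phi}[s\mathbf G/\gamma^2+(1-s)\mathbf X^\top\mathbf X]$. The diagonal of the argument has slope $\mu=sd\mu+1-s$ in $\|\mathbf x_i\|^2$. Differentiating off the diagonal gives
$$A=a(sA+1-s),\qquad Q=\nu Q+b(sA+1-s)^2,\qquad R=\nu R+b\mu^2.$$
So the signature of $\mathbf G/\gamma^2$ is
$$A=a\lambda,\quad N=\frac{1-a}{1-\nu},\quad Q=\frac{b\lambda^2}{1-\nu},\quad R=\rho^2Q,\quad\text{with }\rho=\frac{1-\nu}{1-sd}. \tag{9}$$
We use this formula for $\rho$ also when $A$ or $Q$ vanishes.

At unit input norms and inner product $c$, the factor $F_{\hat\phi'}$ equals $a+2b\lambda c+O(c^2)$. In terms of (9), the NTK signatures are therefore as follows.

| Kernel | $N+A$ | $A$ | $Q$ | $R$ |
|---|---|---|---|---|
| $\mathbf K/\gamma^2$ | $\frac1{1-s\chi}$ | $\frac A{1-\nu}$ | $\frac{(1+2\nu)Q}{1-\nu}$ | $\frac R{1-\nu}$ |
| $\mathbf K^+/\gamma^2$ | $\frac{1+(1-s)\chi}{1-s\chi}$ | $\frac{(2-\nu)A}{1-\nu}$ | $\frac{3Q}{1-\nu}$ | $\frac R{1-\nu}$ |

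The first row agrees with Appendix C of Ling et al. (2024). The values of $\kappa_*$ and $\beta_{*,3}$ displayed in their Theorem 3.4 differ from that appendix, and we do not use them.

### A.3 Recovering the signature from the matrix

**Lemma A.2.** On the mixture (2), let $\mathbf M$ be a DEQ kernel with signature $(N,A,Q,R)$. Suppose that the CK, or the NTK, of a network of depth $L$ $\varepsilon$-approximates $\mathbf M$. Then the corresponding kernel of some fixed and centered network of depth $L$ has a signature with
$$\tilde N\le(1+\varepsilon)N,\qquad|\tilde A-A|\le\varepsilon(A+2N),\qquad|\tilde Q-Q|+|\tilde R-R|\le c_1\varepsilon(N+Q+R),$$
where $c_1$ is an absolute constant.

*Proof.* **A limiting network.** Pass to a subsequence on which the probability in Definition 2.7 is bounded below. By Arzelà–Ascoli, we may also assume that the activations converge locally uniformly to Lipschitz limits, and that the $q_l$ have positive limits.

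Each $F_{\sigma_l}$ then converges locally uniformly. So the off-diagonal entries of $\mathbf\Sigma^{(l)}$ converge uniformly, in probability, to a number $e_l$. Here $e_0=0$ and
$$e_l=\sum_{j\ge0}h_{l,j}^2\,(e_{l-1}/q_{l-1})^j\ge0,$$
where $h_{l,j}$ are the Hermite coefficients of the limiting $\sigma_l(\sqrt{q_{l-1}}\,\cdot)$.

We have $\|\mathbf M\|=O_P(1)$, and $\mathbf\Sigma^{(L)}\preceq\mathbf\Theta^{(L)}$ by the Schur product theorem. Testing the approximation on $\mathbf 1$ therefore gives $e_L=0$. Since $\sum_jh_{l,j}^2=q_l>0$, the equality $e_l=0$ forces $h_{l,0}=0$ and $e_{l-1}=0$. By downward induction, the limiting network is centered.

All pairwise covariances are now nondegenerate. So the off-diagonal kernel function converges near $(1,1,0)$ together with its derivatives. Along a further subsequence, the diagonal value converges to some $\tilde A+N'$. For the CK, $N'=\tilde N$. For the NTK, $N'\ge\tilde N$, by weak lower semicontinuity of the Gaussian $L^2$ norms of the derivatives $\sigma_l'$. By Lemma A.1, the approximating matrix is
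$$\mathbf u\mathbf 1^\top+\mathbf 1\mathbf u^\top+N'\mathbf I+\tilde A\mathbf X^\top\mathbf X+\tilde Q\,\frac{4\cdot\mathbf 1\mathbf 1^\top+\mathbf y\mathbf y^\top}{n}+\tfrac12\tilde R\boldsymbol\psi\boldsymbol\psi^\top+o_P(1).$$

**The first two bounds.** Comparing a diagonal entry gives $|\tilde A+N'-A-N|\le\varepsilon(A+N)$. Testing on a unit vector of $\ker\mathbf X$ orthogonal to $\mathbf 1,\mathbf y,\boldsymbol\psi$ gives $|N'-N|\le\varepsilon N$. The first two claims follow.

**The last bound.** The columns of $\mathbf E=[\mathbf 1/\sqrt n,\ \mathbf y/\sqrt n,\ \boldsymbol\psi/\|\boldsymbol\psi\|]$ are asymptotically orthonormal, and their largest entry is $o_P(1)$. Let $\mathbf P$ be the orthogonal projection onto $\ker\mathbf X$. Then
$$P_{ii}=\big(1+\mathbf x_i^\top(\mathbf X\mathbf X^\top-\mathbf x_i\mathbf x_i^\top)^{-1}\mathbf x_i\big)^{-1}.$$
The matrix being inverted dominates the contribution of the class not containing $i$. The least eigenvalue of that contribution is at least $\frac12(\sqrt2-1)^2-o_P(1)$. So $\min_iP_{ii}\ge c_2$ with probability tending to one, for an absolute $c_2>0$.

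Multiplying the $\mathbf x_i$ by independent random signs preserves the law of $\mathbf X$, fixes $\mathbf E$, and conjugates $\mathbf P$ by the signs. For columns $\mathbf v,\mathbf v'$ of $\mathbf E$, the sum $\sum_{i\ne j}v_iv_j'P_{ij}$ has mean zero over the signs. Its variance is at most $2\sum_{i,j}v_i^2v_j'^2P_{ij}^2\le2\|\mathbf v\|_\infty^2$. Hence $\mathbf E^\top\mathbf P\mathbf E\succeq(c_2-o_P(1))\mathbf I_3$.

Let $\mathbf v_2,\mathbf v_3$ be the last two columns of $\mathbf P\mathbf E(\mathbf E^\top\mathbf P\mathbf E)^{-1}$. They lie in $\ker\mathbf X$, are orthogonal to $\mathbf 1$, and have squared norm at most $1/c_2+o_P(1)$. Up to $o_P(1)$, the approximating matrix has quadratic forms
$$N'\|\mathbf v_2\|^2+\tilde Q\qquad\text{and}\qquad N'\|\mathbf v_3\|^2+5\tilde R$$
on these vectors. The forms of $\mathbf M$ are the same with $N,Q,R$. Comparing them and using $|N'-N|\le\varepsilon N$ proves the last claim. ∎

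## B Proof of Proposition 3.3

**Lemma B.1 (One layer).** Let $\sigma$ be normalized and Lipschitz with $a>0$. Put $\Delta=1-d/a$, $\beta=r/a$ and $w=\chi/a-1$. Then
$$\Delta\le\sqrt{6\beta(1+\beta)},\qquad|\Delta|\le\sqrt{6\beta}+3w.$$

*Proof.* For $f=\sum_jf_jH_j$, the Hermite recurrence gives
$$\mathcal D(f):=\tfrac12\mathbb E[f(\xi)^2(\xi^2-1)]=\sum_jjf_j^2+\sum_j\sqrt{(j+1)(j+2)}\,f_jf_{j+2}. \tag{10}$$
Write $\sigma/h_1=H_1+\sum_{j\ge2}\eta_jH_j$, so that $\beta=\sum_{j\ge3}\eta_j^2$. Let $g=\sum_{j\ge4}\eta_jH_j$. Then
$$-\Delta=\sqrt6\,\eta_3+(2\eta_2^2+\sqrt{12}\,\eta_2\eta_4)+(3\eta_3^2+\sqrt{20}\,\eta_3\eta_5)+\mathcal D(g).$$
The last three terms are at least $-\frac32\eta_4^2$, $-\frac53\eta_5^2$ and $-\frac12\mathbb Eg^2$, respectively. With $t=|\eta_3|\le\sqrt\beta$, this gives
$$\Delta\le\sqrt6\,t+\tfrac{13}6(\beta-t^2).$$
The right side increases in $t$ up to $t^2=54/169$. If $\beta\le54/169$, it is therefore at most $\sqrt{6\beta}$. Otherwise it is at most $\frac9{13}+\frac{13}6\beta$, whose square is
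$$\tfrac{81}{169}+3\beta+\tfrac{169}{36}\beta^2\le6\beta+6\beta^2.$$

For the second bound, note that $w=\sum_{j\ge2}j\eta_j^2$. Applying the AM–GM inequality in (10) gives
$$|\Delta+\sqrt6\,\eta_3|\le w+\sum_{j\ge2}(j+\tfrac12)\eta_j^2\le3w.\qquad∎$$

To prove the proposition, normalize the network and put $z_l=1/a_l-1$. Then $\beta_l\le z_l\le w_l$.

**The CK.** Since $\prod_l(1+z_l)=1+Z$, we have $\sum_lz_l\le Z$. Lemma B.1 and Cauchy–Schwarz give
$$\sum_{l<L}\max(\Delta_l,0)\le\delta:=\sqrt{6(L-1)Z(1+Z)}.$$
If $\delta\ge1$, there is nothing to prove. Otherwise every $\rho_l=\prod_{j<l}(1-\Delta_j)$ is at least $1-\delta$. By (7), $\rho^2$ is a weighted average of the $\rho_l^2$, which proves (4).

**The NTK.** By (8),
$$(L+1)(1+Z)=\sum_{j=0}^L\ \prod_{l\le j}(1+z_l)\prod_{l>j}(1+w_l).$$
Every summand is at least $1+\sum_lz_l$, and the summand $j=0$ is at least $1+\sum_lw_l$. So $\sum_lz_l\le Z$ and $\sum_lw_l\le(L+1)Z$. Lemma B.1 then gives
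$$|\rho_l|\le\exp\Big(\sum_j|\Delta_j|\Big)\le\exp\big(\sqrt{6LZ}+3(L+1)Z\big).$$
Since $(L-l+1)/(L+l+1)\le L/(L+2)$ for $l\ge1$, inequality (5) follows from (8). ∎

## C Proof of Theorem 3.1

### C.1 Building blocks

**Lemma C.1.** There exist smooth, Lipschitz, normalized activations of each of the following kinds.

1. One with any prescribed $a,b\ge0$ such that $a+b<1$.
2. For any $\rho\ge1$ and $z>0$, an odd one with $d/a=\rho$ and $1/a\le1+z$.
3. For any $\rho\in(0,1]$, an odd one with $d/a=\rho$ and $1/a\le\min\{2,\exp(\frac16\log^2\rho)\}$.

*Proof.* (1) The space $C_c^\infty$ is dense in Gaussian $L^2$. Its intersection with a closed affine subspace of finite codimension is therefore dense in that subspace. So some $f\in C_c^\infty$ has first three Hermite coefficients $0,\sqrt a,\sqrt b$ and norm less than one. Add a multiple of a nonzero $C_c^\infty$ function orthogonal to $H_0,H_1,H_2$ to reach norm one.

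(2) Take an odd $g\in C_c^\infty$ supported in $\{|x|\ge M\}$, with $\mathbb Eg^2=1$ and $\mathbb E[\xi g]=0$. The normalization of $x+ug(x)$, for $u\ge0$, has $1/a=1+u^2$ and
$$d/a\ge1-\sqrt6\,u+u^2(M^2-1)/2.$$
For large $M$, this exceeds $\rho$ at $u=\sqrt z$. At $u=0$ we have $d/a=1$. The intermediate value theorem finishes the proof.

(3) For $0\le t\le1/2$, normalize $x\exp\big(-\frac{tx^2}{2(1-t)}\big)$. Gaussian integration gives
$$a=(1-t^2)^{3/2}>\tfrac12,\qquad d=\frac{1-2t}{1+t}.$$
So $d/a=\rho$ for some $t<1/2$. Moreover,
$$\frac{\mathrm d}{\mathrm dt}\log\frac ad=\frac{3(1-2t+2t^2)}{(1-2t)(1-t^2)}\ge\frac3{1-t^2}.$$
With $u=\operatorname{artanh}t$, it follows that $\log(1/\rho)\ge3u$. Hence $\log(1/a)=3\log\cosh u\le\frac32u^2\le\frac16\log^2\rho$. ∎

### C.2 Upper bound

Fix a DEQ, with normalized signature (9), and an integer $k\ge s^2/(1-s)$. Since $s\le\theta$, the choice $k=\lceil\theta^2/(1-\theta)\rceil$ is allowed. We use $k$ odd layers, some of which may be the identity, followed by one final layer.

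Call $z\ge0$ *feasible* if
$$(1+z)A+(1+z)^2Q<1.$$
It suffices to find odd layers with $D_k/A_k=\rho$ and $1/A_k\le1+z$ for a feasible $z$. Indeed, odd layers have $b_l=0$, so $Q_k=R_k=0$. Lemma C.1(1) supplies a final layer with $a_{k+1}=A/A_k$ and $b_{k+1}=Q/A_k^2$. By (6), the resulting signature is $(N,A,Q,\rho^2Q)$. Multiplying the last activation by $\gamma$ then matches $\mathbf G$ on every GMM.

**Case $\rho\ge1$.** We have $1-A=(b+r)/(1-\nu)>Q$, so some $z>0$ is feasible. One layer from Lemma C.1(2) suffices.

**Case $\rho<1$ and $a=0$.** Here $A=0$ and $Q=b(1-s)^2$, so $z=s/(1-s)$ is feasible. Also $1/\rho=1-sd\le1+s/2$. One layer from Lemma C.1(3) gives $1/A_k\le e^{s^2/24}\le1+z$.

**Case $\rho<1$ and $a>0$.** Put
$$U=\frac r{a(1-\nu)},\qquad V=\frac b{a(1-\nu)},\qquad S=U+V,\qquad z=\min(1,2\nu)\,U.$$

We first check that $z$ is feasible. From (9),
$$\lambda=1-\nu S,\qquad1/A=1+S/\lambda,\qquad Q/A=\lambda V.$$
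Since $z/2\le\nu S$, we have $(1+z/2)\lambda\le1$. Hence $(1+z)^2\lambda=\lambda+2z(1+z/2)\lambda\le1+2z$, and
$$z+(1+z)^2\lambda V\le U+V+4\nu UV\le S+\nu S^2<S/\lambda.$$
Adding one and multiplying by $A$ gives feasibility.

Next, let $v=1/\rho-1=\nu\Delta/(1-\nu)>0$, where $\Delta$ refers to $\hat\phi$. Lemma B.1, together with $\nu(1+\beta)=s(a+r)\le s$, gives
$$v^2\le6U\frac{\nu s}{1-\nu}\le6kz. \tag{11}$$
For $\nu\le1/2$, the last step holds for every $k\ge1$, because $\nu s/(1-\nu)\le2\nu$. For $\nu>1/2$, it holds because $z=U$ and $\nu s/(1-\nu)\le s^2/(1-s)\le k$.

If $z\ge1$, one layer from Lemma C.1(3) suffices. Otherwise use $k$ such layers, each with $d/a=\rho^{1/k}$. Put $\bar v=\sqrt{6kz}\ge\max(v,z)$. The elementary inequality $\log(1+\bar v)\le\bar v/\sqrt{1+\bar v}$ gives
$$\log\frac1{A_k}\le\frac{\log^2(1+v)}{6k}\le\frac{\bar v^2}{6k(1+\bar v)}\le\frac z{1+z}\le\log(1+z).$$
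This completes the construction.

### C.3 Lower bound

Take Example 3.2. The Gaussian Poincaré inequality gives $\gamma^2\le\tau^2$, so $\sigma_b^2>0$.

On all of $\mathbb R$, we have $\tanh u=u-u^3/3+O(|u|^5)$ and $\tanh'u=1-u^2+O(u^4)$. Therefore
$$\frac{\phi(\tau\xi)}\tau=\big(1-(1+\kappa^2)\tau^2\big)H_1-\sqrt2\,\kappa\tau^2H_2-\tfrac{\sqrt6}3\tau^2H_3+O(\tau^4),$$
where the remainder and its derivative are measured in Gaussian $L^2$. Using (10), and uniformly in $\theta$ and $\kappa$,
$$\begin{gathered}b=2\kappa^2\tau^4+O(\tau^6),\qquad r=\tfrac23\tau^4+O(\tau^6),\qquad\chi=1+O(\tau^4),\\ d=1-2\tau^2+O(\tau^4),\qquad s=\theta\big(1-2(1+\kappa^2)\tau^2+O(\tau^4)\big).\end{gathered} \tag{12}$$

Fix $\theta$ and $\kappa$, and let $\tau\to0$. By (9), we have $A,Q>0$ for small $\tau$, and
$$1-\rho\sim\frac{2\theta\tau^2}{1-\theta},\qquad6Z\sim\frac{4(1+3\kappa^2)\tau^4}{1-\theta}.$$
Consequently,
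$$\frac{(1-\rho)^2}{6Z(1+Z)}\longrightarrow\frac{\theta^2}{(1-\theta)(1+3\kappa^2)}.$$
Choose $\kappa$, and then $\tau$, so small that the left side exceeds $\lceil\theta^2/(1-\theta)\rceil-1$.

Suppose that a network of depth $L$ matches $\mathbf G$ on (2). Apply (4) to the network supplied by Lemma A.2, and let $\varepsilon\to0$. This gives $L-1\ge(1-\rho)^2/(6Z(1+Z))$. Since $L$ is an integer, $L-1\ge\lceil\theta^2/(1-\theta)\rceil$. ∎

## D Proof of Theorem 3.4

**Part 1.** Put $k=L-1$. The construction of Appendix C.2 matches $\mathbf G$ exactly, except possibly when
$$\rho<1,\qquad\nu>\tfrac12,\qquad z=U<1,\qquad k<\frac{\nu s}{1-\nu}.$$
In that case $1-\nu<1/k$. Let $\rho'=\exp(-\sqrt{6k\log(1+z)})$, and run the construction with $\max(\rho,\rho')$ in place of $\rho$. Lemma C.1(3) still gives $1/A_k\le1+z$. So $N,A,Q$ are matched exactly, and $0\le\tilde R-R\le Q\rho'^2$.

To bound $Q$, write $\hat\phi/h_1=H_1+\sum_{j\ge2}\eta_jH_j$. Its Lipschitz constant is $\sqrt{\theta/\nu}$, so $g=\nu^{-1/2}-\hat\phi'/h_1$ is nonnegative. Its moments are
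$$\mathbb Eg=\zeta:=\nu^{-1/2}-1,\qquad\mathbb E[g\xi]=-\sqrt2\,\eta_2,\qquad\mathbb E[g\xi^2]=\zeta-\sqrt6\,\eta_3.$$
Cauchy–Schwarz gives $2\eta_2^2\le\zeta(\zeta+\sqrt{6\beta})\le2\zeta^2+2\beta$. Since $\nu>1/2$, we also have $\zeta\le1-\nu$. Hence
$$Q\le V=\frac{\eta_2^2}{1-\nu}\le1-\nu+U\le\frac1k+z.$$

Finally, $\rho'^2\le e^{-2\sqrt{3kz}}\le\min\{1,1/(6kz)\}$. Thus $\tilde R-R\le2/k$, and (3) gives the claim.

**Part 2.** With $\kappa=1$ and $\theta=1-\tau^2$, the expansions (12) give
$$1-s\sim1-\nu\sim5\tau^2,\qquad1-sd\sim7\tau^2.$$
By (9), as $\tau\to0$,
$$A\to1,\qquad N\sim\tfrac8{15}\tau^2,\qquad Q\sim\tfrac25\tau^2,\qquad\rho\to\tfrac57.$$
In particular $N$, $Q$ and $R$ are of the same order. For a small absolute $\varepsilon_0$ and all small $\tau$, Lemma A.2 therefore yields a fixed and centered network of depth $L$ with
$$\tilde A,\tilde Q>0,\qquad\tilde Z(1+\tilde Z)\le\tau^2,\qquad\tilde\rho\le\tfrac34.$$
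Inequality (4) gives $L-1\ge1/(96\tau^2)$.

**Part 3.** Use the DEQ of part 2 with $\tau^2=c_3/L$, where $c_3\le1/100$ is a small absolute constant. By (3), $\mathbf G\succeq\frac12\gamma^2\tau^2\mathbf I$ with probability tending to one. Suppose that the probability of $\|\mathbf G-\mathbf\Sigma^{(L)}\|\le\frac12\varepsilon_0\gamma^2\tau^2$ did not tend to zero. Then $\mathbf\Sigma^{(L)}$ would $\varepsilon_0$-approximate $\mathbf G$, contradicting part 2. ∎

## E Proof of Theorem 3.5

**Part 1.** Fix $\theta$, take $\kappa=1$, and let $\tau\to0$. By (12) and the table in Appendix A.2, the signature of $\mathbf K$ has $A,Q>0$ for small $\tau$, and
$$Z\to0,\qquad\rho^2\to\frac1{1+2\theta}.$$
If $L<1/\theta$, then $L/(L+2)<1/(1+2\theta)$. So for small $\tau$, this signature strictly violates (5) for each of the finitely many $L<1/\theta$. Lemma A.2, with $\varepsilon$ small, excludes a matching network of any such depth.

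**Part 2.** Let $g$ be the density of $\mathcal N(1/10,1/25)$ divided by the standard normal density. It is positive and bounded, it vanishes at infinity, and
$$\mathbb Eg(\xi)=1,\qquad\mathbb E[\xi g(\xi)]=\tfrac1{10},\qquad\mathbb E[\xi^2g(\xi)]=\tfrac1{20}.$$
Put $\delta=10(1-\theta)$. Define $\phi$ by $\phi'=1-\delta g$ and $\mathbb E\phi(\xi)=0$, and take $\sigma_a^2=\theta$ and $\sigma_b^2=1-\theta\,\mathbb E\phi(\xi)^2$. For small $\delta$, we have $\mathrm{Lip}(\phi)=1$, so this DEQ has rate $\theta$ and $\tau=1$.

The Hermite coefficients of $\phi$ satisfy $h_1=1-\delta$, $\sqrt2\,h_2=-\delta/10$ and $\sqrt6\,h_3=19\delta/20$. Hence $b\sim\delta^2/200$. Up to $O(\delta^2)$,
$$a=\chi=1,\qquad s=1-\tfrac{21}{10}\delta,\qquad sd=1-\tfrac{23}{20}\delta.$$
By (9) and the table in Appendix A.2, the signatures of both $\mathbf K$ and $\mathbf K^+$ satisfy
$$Z=O(\delta),\qquad Q/A=\Theta(\delta),\qquad\rho^2\to\tfrac13\big(\tfrac{42}{23}\big)^2>1.11.$$

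For a small absolute $\varepsilon_0$, Lemma A.2 turns an $\varepsilon_0$-approximation into a fixed and centered network with $\tilde A,\tilde Q>0$, $\tilde Z=O(\delta)$ and $\tilde\rho^2\ge1.1$. By (5), $L\tilde Z$ is bounded below by a positive absolute constant. Therefore $L\ge c/(1-\theta)$. ∎
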